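# A Converse for Superposition Noisy Network Coding with Random Codebooks and Parallel Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay that cannot decode may still know the source codebook, and might use it to describe its observation better. We show that for random codebooks this gives no gain in rate. The networks considered have conditionally independent observations and noiseless finite-rate links from the relays to the destinations. For two-layer random superposition codes whose first layer is decodable at every relay, we determine the exact multicast rate region over all relay functions and decoders. It is attained by superposition noisy network coding, with full decoding at the relays that can afford it. The result extends to several sources when each second-layer rate exceeds the information that any one relay receives about the second layers. For Gaussian channels and codebooks the region is explicit, and with one relay the best rate is the larger of the decode-forward and compress-forward rates. These are converses for random codebooks and do not determine capacity.

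## I. Introduction

A relay that cannot decode is usually told to compress what it hears. In compress-forward [2] and noisy network coding [3], the compression depends on the distribution of the source codebook and ignores the codebook itself. The superposition schemes of Cover and El Gamal [2, Theorem 7] and of Ramalingam and Wang [1] let the relays decode part of the message first; see [4], [5] for related schemes. The codebook of the remaining part is again ignored. Yet a relay knows that codebook. It could compute its list of plausible codewords, or their posterior probabilities, and describe those. Is there anything better to do with a random code than to decode one part and compress the rest?

Wu and Xie [6] studied this question for a single random codebook. They proved that, above the mutual information of the source-relay link, the codebook does not help the relay to compress its observation *losslessly*. Lossy relaying was not settled. For LDPC codes, relays can exploit the code without decoding it [7].

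Exact rates are known when the relays are *oblivious*, that is, when the codebook is hidden from them [8]–[10]. Those converses depend on the relay functions being independent of the codebook. Bandemer, El Gamal and Kim [11] found the exact rates of random codes with optimal decoders, in interference networks without relays. Upper bounds for arbitrary codes, such as [12], leave a gap. A recently proposed formula for the relay capacity has been refuted [13].

This paper answers the question for parallel relays with conditionally independent observations and noiseless links. Our main tool is Theorem 2. If the code rate exceeds the mutual information of each source-relay link, then relay functions tailored to a random codebook convey asymptotically no more about its codewords than about a fresh random sequence. This holds even when the relays together could decode. It yields a converse that matches superposition noisy network coding whenever every relay can decode the first layer.

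A union bound does not prove this, because a relay function can take exponentially more bits to specify than the codebook. We instead replace the relay's index by a random list of observations that have that index. The list reveals little more than the index, and its likelihood is given by a formula that does not involve the relay function. A pool of such lists, exponentially smaller than the codebook, simulates the relay. So small a pool is nearly independent of the transmitted codeword.

The proof borrows soft covering and the likelihood encoder [14], and an information bound familiar from learning theory [15]. The final single-letter step follows the converses for the CEO problem and for oblivious relays [16], [10].

Section II states the result for one relay and constructs the lists. Section III proves the converse and the matching achievability for multicast networks. Section IV treats several sources, and Section V evaluates the Gaussian case. Logarithms are natural, and boldface denotes sequences of length $n$.

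## II. Optimal Relaying for the Single Relay Channel

The source sends $X$, the relay observes $Y$, and the destination observes $Z$, through a memoryless channel $p(y|x)p(z|x)$. The relay sends the destination an index $J=f(\mathbf Y)$ taking at most $e^{nC}$ values.

Fix $p(u)p(x|u)$ and rates $R'\ge0$, $R''>0$. The *random superposition codebook* has $\lceil e^{nR'}\rceil$ independent cloud centers $\mathbf u(m')\sim\prod_i p(u_i)$. Each has $\lceil e^{nR''}\rceil$ conditionally independent satellites $\mathbf x(m''|m')\sim\prod_i p(x_i|u_i(m'))$. The message $M=(M',M'')$ is uniform.

The codebook is revealed to every node. Relay functions and decoders may be any measurable functions of the codebook and the node's observations. Let $P_e$ be the error probability given the codebook. The pair $(R',R'')$ is *achievable* if some choice of these functions gives $\mathsf E P_e\to0$.

Put $\Delta=I(Y;\hat Y|U,X)$ and

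$$
R_{\rm SNNC}=\sup\ \min\left\{\begin{array}{l} I(U;Y)+I(X;\hat Y,Z|U),\\ I(U;Y)+I(X;Z|U)+C-\Delta,\\ I(X;Z)+C-\Delta\end{array}\right\},\tag{1}
$$

where the supremum is over $p(u,x)p(y|x)p(z|x)p(\hat y|y,u)$. This is the rate of [1, Theorem 1] on the present channel, with a part $\min\{C,(I(U;Y)-I(U;Z))^+\}$ of the link reserved for $m'$.

**Theorem 1.** *Let the alphabets be finite. Consider all random superposition codebooks whose first layer the relay can decode, meaning $R'=0$ or $R'<I(U;Y)$. Over these codebooks and all relay functions and decoders, the supremum of achievable $R'+R''$ is $R_{\rm SNNC}$.*

The proof is completed in Section III. Here we develop the part that concerns one relay, starting with the usual soft covering estimate.

**Lemma 1.** *If $\xi_1,\dots,\xi_N$ are i.i.d., nonnegative and of mean one, then for every $\tau>0$,*

$$
\mathsf E\Big|\frac1N\sum_r\xi_r-1\Big|\le\sqrt{\tau/N}+2\,\mathsf E[\xi_1 1\{\xi_1>\tau\}].
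$$

*Proof.* Split each $\xi_r$ according to whether $\xi_r\le\tau$. The first part has variance at most $\tau$. Use the triangle inequality for the second. ∎

In the next lemma and in Theorem 2, alphabets may be finite or Euclidean. Let $\mathbf X\sim P=\prod_iP_i$, and let $\mathbf Y\sim P_{\mathbf Y}$ be its output through a memoryless channel $W$. Let $\ell_i$ be the density of the law of $(X_i,Y_i)$ with respect to the product of its marginals, and put $\ell=\prod_i\ell_i$. Assume, for constants $R,\gamma,v>0$, that

$$
\mu:=I(\mathbf X;\mathbf Y)\le n(R-\gamma),\qquad \sum_i\mathsf E(\log\ell_i(X_i,Y_i))^2\le nv.\tag{2}
$$

For a finite-valued function $g$ of $\mathbf y$, write $\ell_g(\mathbf x,j)=W(g=j|\mathbf x)/P_{\mathbf Y}(g=j)$.

Put $s=n^{2/3}$, and call an event *likely* if its probability is $1-O(n^{-1/3})$. Implied constants depend only on $R,\gamma,v$, the number of relays and the link rates. We repeatedly use the fact that $\mathsf Ee^G\le1$ implies $\mathsf P(G>a)\le e^{-a}$.

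**Lemma 2.** *Assume (2), and let $f$ take at most $e^{nC}$ values. There is a randomized map from $\mathbf Y$ to a nonempty finite list $\Lambda$ of output sequences with the following properties. Write $\pi$ for the law of $\Lambda$.*

*(a) Every entry $\mathbf y$ of $\Lambda$ has $f(\mathbf y)=f(\mathbf Y)$. Given $\mathbf X=\mathbf x$, the density of $\Lambda$ with respect to $\pi$ is*

$$
\lambda(\mathbf x,\Lambda)=\frac1{|\Lambda|}\sum_{\mathbf y\in\Lambda}\ell(\mathbf x,\mathbf y).
$$

*(b) It is likely that $|\Lambda|\lambda(\mathbf X,\Lambda)\le e^{\mu+7s}$ and $\lambda(\mathbf X,\Lambda)\le e^{11s}\ell_f(\mathbf X,f(\mathbf Y))$.*

*(c) Form a thinned list by drawing $\Lambda\sim\pi$, keeping it with probability $1/|\Lambda|$, and otherwise replacing it by the empty list. Its law has relative entropy $O(n)$ with respect to a law $\rho$ that does not depend on $f$.*

*Proof.* *Concentration.* Let $h=\log\ell_f(\mathbf X,f(\mathbf Y))$. It is bounded above and $\mathsf Ee^{-h}\le1$, so it is square integrable.

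Given $\mathbf Y$, the coordinates of $\mathbf X$ are independent. Redraw $X_i$ from its conditional law, call the result $X_i'$, and let $D_i$ be the resulting increase in $h$. Put $G_i=D_i-\log\ell_i(X_i',Y_i)$.

Dividing by $\ell_i(X_i',Y_i)$ changes the law of $X_i'$ to $P_i$, independent of $(\mathbf X,\mathbf Y)$, restricted to $\ell_i>0$. Also, for any fixed $\mathbf x,\mathbf x'$,

$$
\mathsf E\left[\frac{W(f=J|\mathbf x')}{W(f=J|\mathbf x)}\ \middle|\ \mathbf X=\mathbf x\right]\le1,\qquad J=f(\mathbf Y).
$$

Hence $\mathsf Ee^{G_i}\le1$, and so $\mathsf E(G_i^+)^2\le2$. The pair $(X_i',Y_i)$ has the law of $(X_i,Y_i)$. The Efron–Stein inequality [17], applied given $\mathbf Y$, therefore yields

$$
\mathsf E\operatorname{Var}(h|\mathbf Y)\le\sum_i\mathsf E(D_i^+)^2\le n(2v+4).
$$

*Refining the index.* Let $t(\mathbf y)$ be a point of $\{0,1,\dots,\lceil\mu\rceil\}$ nearest to $\mathsf E[h|\mathbf Y=\mathbf y]$. The following events are likely:

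$$
|h-\mathsf E[h|\mathbf Y]|\le s,\qquad \log\ell(\mathbf X,\mathbf Y)\le\mu+s,\qquad -s\le h\le\log\ell(\mathbf X,\mathbf Y)+s.
$$

The first two follow from Chebyshev's inequality. The last follows from $\mathsf Ee^{-h}\le1$ and $\mathsf E[e^h/\ell]\le1$. Together they imply $\mathsf E[h|\mathbf Y]\in[-2s,\mu+3s]$, and hence $|h-t|\le4s$, where $t=t(\mathbf Y)$.

Put $g=(f,t)$. Then $\log\ell_g-h\le-\log p(t|J)$, and the right side exceeds $s$ with probability at most $(\lceil\mu\rceil+1)e^{-s}$. So it is also likely that $\ell_g(\mathbf X,g(\mathbf Y))\le e^{t+5s}$.

*The list.* Let $L=\lceil e^{\mu-t}\rceil$. Draw $L-1$ independent sequences from $P_{\mathbf Y}(\cdot\,|g=g(\mathbf Y))$, and insert $\mathbf Y$ among them at a uniformly random position. Under $\pi$, the entries are i.i.d. given the value of $g$. Conditioning on $\mathbf X=\mathbf x$ multiplies the density by $\ell(\mathbf x,\cdot)$ at the position of $\mathbf Y$. Averaging over that position proves (a).

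Given $(\mathbf X,\mathbf Y)$, the sum of $\ell(\mathbf X,\cdot)$ over the added entries has mean $(L-1)\ell_g$. On the likely events above, this mean is at most $e^{\mu+5s}$. By Markov's inequality it is likely that

$$
L\lambda\le e^{\mu+s}+e^{\mu+6s}\le e^{\mu+7s}.
$$

Then $\lambda\le e^{t+7s}\le e^{h+11s}$, which proves (b).

For (c), let $\rho$ choose a length uniformly from $\{0,\dots,\lceil e^\mu\rceil\}$ and fill the list with i.i.d. draws from $P_{\mathbf Y}$. Given $g=j$, the thinned list has relative entropy at most

$$
\log(\lceil e^\mu\rceil+1)+\frac1L\cdot L\log\frac1{P_{\mathbf Y}(g=j)}.
$$

By convexity, its unconditional relative entropy is at most $\log(\lceil e^\mu\rceil+1)+H(g(\mathbf Y))=O(n)$. ∎

## III. Optimal Relaying for Multicast Networks

### A. The value of knowing the codebook

Let $K$ relays observe $\mathbf X$ through memoryless channels, each satisfying (2). Let $\mathbf Z$ be the output of any further channel. All outputs are conditionally independent given $\mathbf X$.

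A random element $\omega$ determines a codebook of at least $e^{nR}$ codewords, which are i.i.d. with law $P$. It also determines, in an arbitrary way, relay functions $f_k$ taking at most $e^{nC_k}$ values. Put $J_k=f_k(\mathbf Y_k)$ and $J=(J_1,\dots,J_K)$.

Given $\omega$, we compare two experiments with the same relay functions.

- In the *real* experiment, $\mathbf X$ is a uniformly chosen codeword.
- In the *fresh* experiment, $\mathbf X\sim P$ is independent of $\omega$. Tildes mark quantities computed in this experiment.

Information quantities are computed given $\omega$, and so are functions of $\omega$.

**Theorem 2.** *Under these assumptions, uniformly over the choice of relay functions,*

$$
\mathsf E\big(I(\mathbf X;J|\mathbf Z)-\tilde I(\mathbf X;J|\mathbf Z)\big)^+=O(n^{2/3}),\tag{3}
$$

$$
\mathsf E\big(\tilde H(J_k|\mathbf X)-H(J_k|\mathbf X)\big)^+=O(n^{2/3})\quad\text{for each }k.\tag{4}
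$$

*Proof.* Given $\omega$, apply Lemma 2 independently at each relay to obtain $\Lambda=(\Lambda_1,\dots,\Lambda_K)$. These lists determine $J$. The functions $\lambda_k$ do not depend on $\omega$.

*Comparing the lists.* We first show that, for every function $\phi(\mathbf x,\Lambda)\in[0,1]$ that does not depend on $\omega$,

$$
|\mathsf E\phi-\tilde{\mathsf E}\phi|=O(n^{-1/3}),\tag{5}
$$

where both expectations include an average over $\omega$.

Given $\omega$, draw for each $k$ a pool of $N_k=\lceil e^{\mu_k+8s}\rceil$ independent thinned lists. Draw the pools independently of each other and of $\mathbf X$, and let $V$ denote all of them. By Lemma 2(c), $I(\omega;V)\le O(n)\sum_kN_k$.

Let the codewords be $\mathbf x(1),\dots,\mathbf x(M_0)$. By convexity and their independence, in the real experiment

$$
D(P_{\mathbf X,V}\|P\times P_V)\le\frac1{M_0}\sum_mI(\mathbf x(m);V)\le\frac{I(\omega;V)}{M_0}\le e^{-n\gamma+O(s)}.\tag{6}
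$$

In this display $\omega$ is averaged out. By Pinsker's inequality, the laws of $(\mathbf X,V)$ in the two experiments are exponentially close in total variation.

For each $\mathbf x$, define a measure from the nonempty lists in pool $k$:

$$
\nu_{k,\mathbf x}=\frac1{N_k}\sum_{\Lambda_k\text{ in pool }k}|\Lambda_k|\,\lambda_k(\mathbf x,\Lambda_k)\,\delta_{\Lambda_k}.
$$

Given $\omega$, its mean is exactly the law of $\Lambda_k$ given $\mathbf X=\mathbf x$. Consequently

$$
F(\mathbf x,V)=\int\phi(\mathbf x,\cdot)\,d(\nu_{1,\mathbf x}\times\dots\times\nu_{K,\mathbf x})
$$

has the same mean as $\phi$ in each experiment. Moreover, $F$ is a function of $(\mathbf x,V)$ alone.

Let $w_k$ be the total mass of $\nu_{k,\mathbf X}$. Given $(\omega,\mathbf X)$, the $w_k$ are independent and have mean one. Apply Lemma 1 with $\tau=e^{\mu_k+7s}$. Its tail term is twice the conditional probability that $|\Lambda_k|\lambda_k>\tau$. Thus Lemma 2(b) gives $\tilde{\mathsf E}|w_k-1|=O(n^{-1/3})$. Since $F\le\prod_kw_k$,

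$$
\tilde{\mathsf E}(F-1)^+\le\tilde{\mathsf E}\Big|\prod_kw_k-1\Big|\le\sum_k\tilde{\mathsf E}|w_k-1|=O(n^{-1/3}).
$$

Using (6) for the bounded function $\min\{F,1\}$, we obtain

$$
\mathsf E\phi\ge\mathsf E\min\{F,1\}\ge\tilde{\mathsf E}\min\{F,1\}-O(n^{-1/3})\ge\tilde{\mathsf E}\phi-O(n^{-1/3}).
$$

The same argument for $1-\phi$ proves (5).

*Comparing the information.* Put $\beta=n\sum_kC_k$; the case $\beta=0$ is trivial. With the lists held fixed, define

$$
\kappa(\Lambda|\mathbf z)=\int\prod_k\lambda_k(\mathbf x,\Lambda_k)\,\tilde P(d\mathbf x|\mathbf z),\qquad \Gamma=\log\frac{\prod_k\lambda_k(\mathbf X,\Lambda_k)}{\kappa(\Lambda|\mathbf Z)}.
$$

Here $\kappa$ is the fresh density of $\Lambda$ given $\mathbf Z$, with respect to $\prod_k\pi_k$. As a function of $(\mathbf X,\Lambda,\mathbf Z)$, $\Gamma$ does not depend on $\omega$. Let $\Phi=\min\{\Gamma^+,\beta\}$. Averaging $\Phi/\beta$ over $\mathbf Z$ given $\mathbf X$ and applying (5) gives

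$$
\mathsf E\Phi\le\tilde{\mathsf E}\Phi+O(n^{2/3}).\tag{7}
$$

In the real experiment, put

$$
\Gamma'=\log\frac{p(J|\mathbf X)}{\frac12\tilde p(J|\mathbf Z)+\frac12e^{-\beta}}.
$$

The denominator sums to at most one over the values of $J$, so $I(\mathbf X;J|\mathbf Z)\le\mathsf E[\Gamma'|\omega]$. Also $\Gamma'\le\beta+\log2$. A change of measure gives

$$
\mathsf E[e^{\Gamma'-\Gamma}|\omega,\mathbf X,\mathbf Z]\le\sum_j\frac{\tilde p(j|\mathbf Z)\,p(j|\mathbf X)}{\frac12\tilde p(j|\mathbf Z)+\frac12e^{-\beta}}\le2.
$$

By Jensen's inequality, $\mathsf E(\Gamma'-\Gamma)^+\le\log3$. Since $\Gamma'\le\Phi+\log2+(\Gamma'-\Gamma)^+$,

$$
\mathsf E\,I(\mathbf X;J|\mathbf Z)\le\mathsf E\Phi+2.\tag{8}
$$

In the fresh experiment, put $\Gamma_J=\log[p(J|\mathbf X)/\tilde p(J|\mathbf Z)]$. Given $\omega$, its mean is $\tilde I(\mathbf X;J|\mathbf Z)$, and its negative part has mean at most one. We have

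$$
\Gamma-\Gamma_J=\sum_k\log\frac{\lambda_k(\mathbf X,\Lambda_k)}{\ell_{f_k}(\mathbf X,J_k)}+\log\frac{\tilde p(J|\mathbf Z)}{\kappa(\Lambda|\mathbf Z)\prod_k\tilde p(J_k)}.
$$

The last ratio has mean at most one, because under $\prod_k\pi_k$ the index $J$ has law $\prod_k\tilde p(j_k)$. By Lemma 2(b), it is therefore likely that $\Gamma\le\Gamma_J+(11K+1)s$. As $\Phi\le\beta$,

$$
\tilde{\mathsf E}\Phi\le\mathsf E\,\tilde I(\mathbf X;J|\mathbf Z)+O(n^{2/3}).\tag{9}
$$

Equations (7)–(9) give (3) without the positive part. To obtain (3) itself, replace the relay functions by constants for those $\omega$ with $I\le\tilde I$, and apply the same bound.

*Comparing the entropies.* Apply Lemma 1 to the variables $\ell(\mathbf x(m),\mathbf y)$ with $\tau=e^{\mu_k+s}$, and integrate over $\mathbf y$. This gives

$$
\mathsf E\,\|P_{\mathbf Y_k|\omega}-\tilde P_{\mathbf Y_k}\|_1=O(n^{-1/3}).\tag{10}
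$$

By coupling and Fano's inequality, $\mathsf E|H(J_k)-\tilde H(J_k)|=O(n^{2/3})$. Combining this with (3), for relay $k$ alone and constant $\mathbf Z$, proves (4). ∎

### B. The rate region

The network has $K$ relays and a finite set of destinations $d$, with channel $\prod_kp(y_k|x)\prod_dp(z_d|x)$. Relay $k$ sends one index of rate $C_k$. Destination $d$ receives $\mathbf Z_d$ and the indices of a set $\mathcal N_d$ of relays. Every destination must decode $M$.

Fix $p(u,x)$. A *relay choice* consists of a set $\mathcal G$ of fully decoding relays, a channel $p(q|u)$, and channels $p(\hat y_k|y_k,u,q)$ for $k\notin\mathcal G$, all with finite alphabets. The joint law is the product of these with $p(u,x)$ and the network channel. Put $\Delta_k=I(Y_k;\hat Y_k|X,U,Q)$ for $k\notin\mathcal G$, and $\Delta_k=0$ for $k\in\mathcal G$.

Let $\mathcal R$ be the closure of the set of pairs for which some relay choice satisfies

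$$
R''\le I(X;Y_k|U),\qquad k\in\mathcal G,\tag{11}
$$

$$
R''\le I(X;\hat Y_T,Z_d|U,Q)+\sum_{k\in\mathcal N_d\setminus T}(C_k-\Delta_k),\tag{12}
$$

$$
R'+R''\le I(X;Z_d)+\sum_{k\in\mathcal N_d}(C_k-\Delta_k),\tag{13}
$$

for every $d$ and every $T\subseteq\mathcal N_d\setminus\mathcal G$.

**Theorem 3.** *Let the alphabets be finite, and let $R''>0$.*

*(a) If $(R',R'')\notin\mathcal R$, there is an $\epsilon>0$ such that $\mathsf P(P_e\le\epsilon)\to0$ for every choice of relay functions and decoders.*

*(b) Suppose $R'=0$ or $R'<\min_kI(U;Y_k)$. If some relay choice satisfies (11)–(13) strictly, then $(R',R'')$ is achievable.*

Lowering $R''$ makes every inequality strict. Thus, up to its boundary, $\mathcal R$ is the exact region whenever all relays can decode the first layer.

*Proof of (a).* Let $\omega$ be the whole codebook, and let $\mathcal G=\{k:R''\le I(X;Y_k|U)\}$. In the fresh experiment, $M'$ is uniform and $\mathbf X\sim\prod_ip(x_i|u_i(M'))$ is drawn anew. Put

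$$
r_k=\tfrac1n\tilde H(J_k|\mathbf X,M')\quad(k\notin\mathcal G),\qquad r_k=0\quad(k\in\mathcal G).
$$

Write $o_P(n)$ for a function of $\omega$ whose ratio to $n$ tends to zero in probability.

Fix $m'$ and condition on $\mathbf u(m')$. By the law of large numbers, with probability tending to one, (2) holds for all $k\notin\mathcal G$ with $R=R''$ and fixed $\gamma,v$. Theorem 2 then applies to the satellites of $m'$. On the exceptional event, the quantities being compared are $O(n)$. Averaging over $m'$, we get for $T\cap\mathcal G=\emptyset$ and all $k$

$$
I(M'';J_T|\mathbf Z_d,M')\le\tilde I(\mathbf X;J_T|\mathbf Z_d,M')+o_P(n),\qquad H(J_k|M)\ge nr_k-o_P(n).\tag{14}
$$

Next, $I(M;\mathbf Z_d)$ is at most the average over codewords of $\sum_iD(p(z_d|x_i)\|p(z_d))$. Likewise, $I(M'';\mathbf Z_d|M')$ is at most the average of $\sum_iD(p(z_d|x_i)\|p(z_d|u_i))$. The law of large numbers in $L^1$ gives

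$$
I(M;\mathbf Z_d)\le nI(X;Z_d)+o_P(n),\qquad I(M'';\mathbf Z_d|M')\le\tilde I(\mathbf X;\mathbf Z_d|M')+o_P(n).
$$

Given $M$, the indices and $\mathbf Z_d$ are independent. Hence, in the chain rule, revealing a further index $J_k$ adds at most $nC_k-H(J_k|M)$ to the information about the message. On the event $P_e\le\epsilon$, Fano's inequality and (14) give

$$
n(R''-\eta)\le\tilde I(\mathbf X;J_T,\mathbf Z_d|M')+n\sum_{k\in\mathcal N_d\setminus T}(C_k-r_k)+o_P(n),\tag{15}
$$

$$
n(R'+R''-\eta)\le nI(X;Z_d)+n\sum_{k\in\mathcal N_d}(C_k-r_k)+o_P(n),\tag{16}
$$

where $\eta=\epsilon(R'+R'')$.

It remains to pass to single letters in the fresh experiment. Let $\mathbf X_{-i}$ omit coordinate $i$. Independence of the inputs given $M'$, and of the outputs given $\mathbf X$, yields

$$
\tilde I(\mathbf X;J_T,\mathbf Z_d|M')\le\sum_i\tilde I(X_i;J_T,Z_{di}|\mathbf X_{-i},M'),\qquad nr_k\ge\sum_i\tilde I(Y_{ki};J_k|\mathbf X,M'),
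$$

the latter for $k\notin\mathcal G$. Take $i$ uniform and set

$$
U=u_i(M'),\quad X=X_i,\quad Q=(i,M',\mathbf X_{-i}),\quad\hat Y_k=J_k.
$$

Given $Q$, the input has law $p(x|u)$. Each $\hat Y_k$ is produced from $Y_{ki}$ using only relay $k$'s other noise variables. So these variables define a relay choice, except that $U$ has the empirical law $p'$ of the cloud symbols.

We have $p'\to p$ in probability. With the auxiliary channels fixed, $\Delta_k$ and $I(X;\hat Y_T,Z_d|U,Q)$ are linear in the law of $U$, with coefficients at most $\log|\mathcal Y_k|$ and $\log|\mathcal X|$. Replacing $p'$ by $p$ therefore changes them by a vanishing amount.

If $\mathsf P(P_e\le\epsilon)$ does not tend to zero, choose along a subsequence codebooks with $P_e\le\epsilon$ for which all the error terms vanish. For $\eta<R''$, (15) and (16) show that $(R',R''-\eta)\in\mathcal R$. Since $\mathcal R$ is closed, this is impossible for small $\epsilon$. ∎

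Part (a) uses only that each cloud center is i.i.d. and that its own satellites are conditionally i.i.d. It therefore also covers the source codebook of [1], in which $m''$ is repeated over several blocks, with $n$ the total length.

*Proof of (b).* The scheme is that of [1], with joint decoding of the two messages and a decode-forward option as in [5]. Fix a small $\delta>0$.

*Codebook generation.* For each $m'$, draw $\mathbf q(m')$ from $\prod_ip(q_i|u_i(m'))$. For $k\notin\mathcal G$, draw $\lceil e^{n\hat R_k}\rceil$ sequences $\hat{\mathbf y}_k(l|m')$ from $\prod_ip(\hat y_{ki}|u_i(m'),q_i(m'))$, where

$$
\hat R_k=I(Y_k;\hat Y_k|U,Q)+\delta=I(X;\hat Y_k|U,Q)+\Delta_k+\delta.
$$

Assign independent uniform bin indices of rate $C_k$ to the pairs $(m',l)$ if $k\notin\mathcal G$, and to the pairs $(m',m'')$ if $k\in\mathcal G$.

*Encoding.* Every relay decodes $m'$. A relay in $\mathcal G$ also decodes $m''$ and sends the bin of $(m',m'')$. Any other relay chooses $l$ with probability proportional to

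$$
\xi_l=\frac{p(\mathbf y_k|\hat{\mathbf y}_k(l|m'),\mathbf u,\mathbf q)}{p(\mathbf y_k|\mathbf u,\mathbf q)}
$$

and sends the bin of $(m',l)$.

*Decoding.* A candidate at destination $d$ consists of $(m',m'')$ and indices $l_k$ for $k\in\mathcal N_d\setminus\mathcal G$. Let $P_0$ be the single-letter law of $(U,Q,X,\hat Y_{\mathcal N_d\setminus\mathcal G},Z_d)$. A candidate is accepted if its bins match and, for each alternative law $P'$ listed below, its sequences have log-likelihood ratio above $n(D(P_0\|P')-\delta)$. The destination outputs the message if all accepted candidates agree on it.

*Analysis of the probability of error.* The relays decode correctly with probability tending to one, by the rate assumptions.

Consider an ideal experiment in which each $l_k$ is uniform, the selected sequence is drawn through $p(\hat y_k|y_k,u,q)$, and the unselected sequences are drawn as before. For relay $k$, its $L^1$ distance from the actual experiment is $\mathsf E|N^{-1}\sum_l\xi_l-1|$, where $N=\lceil e^{n\hat R_k}\rceil$. This tends to zero by Lemma 1 with $\tau=e^{n(\hat R_k-\delta/2)}$. We may thus work in the ideal experiment.

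There the true candidate is accepted with probability tending to one. A candidate whose sequences are i.i.d. $P'$ passes the likelihood test with probability at most $e^{-n(D(P_0\|P')-\delta)}$. Wrong messages give two kinds of alternatives.

1. The cloud is right and the satellite is wrong. Let $T$ and $\mathcal S$ be the compressing relays in $\mathcal N_d$ with right and wrong indices. Given $(U,Q)$, the variable $X$, each $\hat Y_k$ with $k\in\mathcal S$, and $(\hat Y_T,Z_d)$ are independent. Hence
$$D(P_0\|P')=I(X;\hat Y_T,Z_d|U,Q)+\sum_{k\in\mathcal S}I(X;\hat Y_k|U,Q).$$
There are $O(e^{n(R''+\sum_{\mathcal S}\hat R_k)})$ such candidates. Their bins must match by chance at all relays in $\mathcal N_d\setminus T$.

2. The cloud is wrong. The candidate's sequences are independent of $\mathbf Z_d$, and $X$ and the $\hat Y_k$ are independent given $(U,Q)$. Hence
$$D(P_0\|P')=I(X;Z_d)+\sum_{k\in\mathcal N_d\setminus\mathcal G}I(X;\hat Y_k|U,Q).$$
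There are $O(e^{n(R'+R''+\sum_{\mathcal N_d\setminus\mathcal G}\hat R_k)})$ such candidates. All their bins must match by chance.

For small $\delta$, the two union bounds vanish by the strict forms of (12) and (13). Fixing the auxiliary randomness gives deterministic relays and decoders. ∎

*Proof of Theorem 1.* Take one relay and one destination in Theorem 3.

If the relay is in $\mathcal G$, the total rate is at most the decode-forward rate $\min\{I(X;Y),I(X;Z)+C\}$. This rate is achievable with constant $U$, and it is the value of the minimum in (1) at $U=X$ and constant $\hat Y$.

Otherwise, absorb $Q$ into $\hat Y$. Let $b$ be the smaller of the two bounds in (12). Then $R'+R''$ is at most the smaller of $I(U;Y)+b$ and the bound (13), which is the minimum in (1). If $b>0$, part (b) approaches this minimum whenever it is positive. If $b\le0$, the minimum is at most the decode-forward rate. ∎

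## IV. Optimal Relaying for Multiple Source Multicast Networks

Now let $k_0$ sources use independent random superposition codebooks, with laws $p(u_a,x_a)$ and rates $R_a'\ge0$, $R_a''>0$. Write $U$ and $X$ for the tuples of all their symbols, and $R(A)=\sum_{a\in A}R_a$. The network is otherwise as in Section III, and every destination decodes all messages.

For a relay choice with $\mathcal G=\emptyset$, consider the inequalities

$$
R''(A)\le I(X_A;\hat Y_T,Z_d|X_{A^c},U,Q)+\sum_{k\in\mathcal N_d\setminus T}(C_k-\Delta_k),\tag{17}
$$

$$
R'(B)+R''(A)\le I(X_A;Z_d|X_{A^c},U_{B^c})+\sum_{k\in\mathcal N_d}(C_k-\Delta_k),\tag{18}
$$

for all $d$, all $T\subseteq\mathcal N_d$, and all sets of sources $\emptyset\ne B\subseteq A$.

**Theorem 4.** *Let the alphabets be finite.*

*(a) Suppose $\min_aR_a''>\max_kI(X;Y_k|U)$. If the rates lie outside the closure of the union of the regions (17)–(18), then for some $\epsilon>0$, $\mathsf P(P_e\le\epsilon)\to0$ for all relay functions and decoders.*

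*(b) Suppose $R'(B)<I(U_B;Y_k|U_{B^c})$ for every $k$ and every $B$ with $R'(B)>0$. Then rates that satisfy (17)–(18) strictly for some relay choice are achievable.*

With constant $U$ and a single destination without a direct link, (17) is the region of [10, Theorem 1] for oblivious relays and fixed input laws. Under the hypothesis of (a), revealing the codebooks does not enlarge it.

*Proof.* (a) Given the clouds, the codeword tuples are no longer independent. However, Theorem 2 used their independence only in (6) and (10), and the left sides of both are convex in the law of the message.

Let $M_0$ be the smallest number of satellites of any source. For a tuple $(b_a)$ of satellite indices, consider the $M_0$ tuples $(b_a+r)_a$, $1\le r\le M_0$, with each coordinate reduced modulo its range. Their codewords are i.i.d. If $(b_a)$ and $r$ are uniform, the resulting tuple is uniform. Hence (6), (10) and Theorem 2 hold with $R=\min_aR_a''$.

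Apply Theorem 2 with side information $(\mathbf Z_d,\mathbf X_{A^c})$. Since $\mathbf X_{A^c}$ is a function of $M_{A^c}$,

$$
I(M_A'';J_T|\mathbf Z_d,M',M_{A^c})\le I(\mathbf X;J_T|\mathbf Z_d,\mathbf X_{A^c},M')\le\tilde I(\mathbf X_A;J_T|\mathbf Z_d,\mathbf X_{A^c},M')+o_P(n).
$$

Fano's inequality given $(M',M_{A^c})$ now yields (15), with $R''(A)$ in place of $R''$ and $\tilde I(\mathbf X_A;J_T,\mathbf Z_d|\mathbf X_{A^c},M')$ as the information term. Here $\eta$ is $\epsilon$ times the total rate.

Fano's inequality given $(M'_{B^c},M_{A^c})$ yields (16), with the rates and the information term of (18). The direct-link terms are bounded by the law of large numbers as before. Finally,

$$
\tilde I(\mathbf X_A;J_T,\mathbf Z_d|\mathbf X_{A^c},M')\le\sum_i\tilde I(X_{A,i};J_T,Z_{di}|X_{A^c,i},\mathbf X_{-i},M').
$$

The same choices of $Q$ and $\hat Y_k$ give (17) and (18), after lowering each $R_a''$ by $\eta+o(1)$. Conclude as in Theorem 3(a).

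(b) Each relay decodes the tuple $m'$ as a multiple access receiver, and then proceeds as in Theorem 3(b). For a candidate, let $A$ be the set of sources with a wrong message and $B\subseteq A$ the set with a wrong cloud.

If $B=\emptyset$, the first term of $D(P_0\|P')$ in case 1 becomes $I(X_A;\hat Y_T,Z_d|X_{A^c},U,Q)$, and the message count has exponent $R''(A)$. If $B\ne\emptyset$, the first term in case 2 becomes $I(X_A;Z_d|X_{A^c},U_{B^c})$, and the exponent is $R'(B)+R''(A)$. All other terms are unchanged, so the union bounds vanish. ∎

## V. Gaussian Networks and Numerical Results

Return to one source. Relay $k$ observes $\sqrt{S_k}X$ and destination $d$ observes $\sqrt{\sigma_d}X$, each in independent standard Gaussian noise. For $\alpha\in(0,1]$, let $U$ and $X-U$ be independent centered Gaussians with variances $1-\alpha$ and $\alpha$. Write $\psi(x)=\frac12\log(1+x)$.

**Theorem 5.** *For these channels and codebooks, Theorem 3 holds with the following description of $\mathcal R$. A relay choice is a set $\mathcal G$ and numbers $\Delta_k\ge0$ that vanish on $\mathcal G$. The inequalities (11)–(13) become*

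$$
R''\le\psi(\alpha S_k),\qquad k\in\mathcal G,
$$

$$
R''\le\psi\Big(\alpha\sigma_d+\alpha\sum_{k\in T}S_k(1-e^{-2\Delta_k})\Big)+\sum_{k\in\mathcal N_d\setminus T}(C_k-\Delta_k),
$$

$$
R'+R''\le\psi(\sigma_d)+\sum_{k\in\mathcal N_d}(C_k-\Delta_k).
$$

*For one relay and one destination, the supremum of achievable $R'+R''$, over $\alpha$ and over first-layer rates that the relay can decode, is*

$$
\max\left\{\min\{\psi(S),\psi(\sigma)+C\},\ \ \psi\Big(\sigma+\frac{S(1+\sigma)(e^{2C}-1)}{S+(1+\sigma)e^{2C}}\Big)\right\}.\tag{19}
$$

*Proof.* The proof of Theorem 3(b) needs only finite mutual informations. Apply it with constant $Q$, and let $\hat Y_k$ be $Y_k$ plus independent Gaussian noise of variance $(e^{2\Delta_k}-1)^{-1}$. Take $\hat Y_k$ constant if $\Delta_k=0$. This gives achievability.

For the converse, Gaussian information densities have finite second moments, so (15) and (16) remain valid. We use the following inequality from the Gaussian CEO problem [18]. If $\mathbf X$ is i.i.d. Gaussian with variance $\alpha$, the $J_k$ are finite-valued functions of the observations above, and $r_k=H(J_k|\mathbf X)/n$, then

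$$
\tfrac1nI(\mathbf X;J_T)\le\psi\Big(\alpha\sum_{k\in T}S_k(1-e^{-2r_k})\Big).
$$

Treating a quantization of $\mathbf Z_d$ as one more index, and taking the supremum over quantizations, includes $\mathbf Z_d$ at the cost of adding $\alpha\sigma_d$ inside $\psi$.

Apply this in the fresh experiment for each $m'$, after subtracting the known cloud center. The bound is concave in the $r_k$, so it survives averaging over $m'$. Substitution in (15) proves the converse with $\Delta_k=r_k$.

With one relay, full decoding gives at most the first entry of (19). Otherwise put $\theta=1-e^{-2\Delta}$. Since $R'\le\psi(S)-\psi(\alpha S)$,

$$
R'+R''\le\min\Big\{\psi(S)+\tfrac12\log\frac{1+\alpha(\sigma+\theta S)}{1+\alpha S},\ \psi(\sigma)+C-\Delta\Big\}.
$$

The first term is monotone in $\alpha$, and the second does not involve $\alpha$. At $\alpha=0$, the minimum is at most the first entry of (19). At $\alpha=1$, optimizing $\Delta$ gives the second entry. Both entries are approached with $\alpha=1$ and $R'=0$. ∎

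The entries of (19) are the decode-forward and compress-forward rates. Ramalingam and Wang [19] studied the same dichotomy for the in-band Gaussian relay channel, by optimizing the superposition formula over Gaussian auxiliary variables. For the digital link considered here, (19) holds over all relay functions.

As an example, take $S=\sigma=1$ and a link of half a bit.

| Quantity | Bits per channel use |
|---|---|
| Decode-forward | 0.500 |
| Exact value (19) for the Gaussian random codebooks above | 0.632 |
| Upper bound for all codes [12, Proposition 2] | 0.708 |
| Cut-set bound | 0.792 |

No processing at the relay moves these codebooks into the interval above 0.632.

## VI. Conclusions

Consider parallel relays with conditionally independent observations and noiseless links. When a random codebook is too large for any one of them to decode, they gain no rate from knowing it. As a result, for two-layer random codes whose first layer every relay decodes, superposition noisy network coding with a full-decoding option is optimal among all relay functions and decoders. To exceed its rates on these networks, one must change the source code.

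The results do not cover in-band relaying, correlated noises, or structured codebooks. If some relay cannot decode the first layer, Theorem 3(a) still holds, but we have not shown that it is tight. For several sources, the rates outside the hypothesis of Theorem 4(a) remain open.
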